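# What does path independence cost? A dimension-free answer for log-concave marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counterfactual couplings derived from a single causal model are path independent, whereas optimal transport maps are not. De Lara and Ganassali observed that quantile-preserving and Knothe–Rosenblatt maps restore this property by giving up optimality. We ask how much optimality has to be given up.

We first show that both constructions can be arbitrarily far from optimal, even between log-concave densities in the plane. We then prove that this loss is avoidable. Let one Brownian motion drive the stochastic localization of every distribution. We show that the resulting random vectors satisfy
$$\mathbb E|X^\mu-X^\nu|^2\le 72\,W_2^2(\mu,\nu)$$
in every dimension, as soon as one of the two laws is log-concave.

Consequently, any finite family of log-concave densities admits path-independent transport maps that are all optimal up to a factor 72. Moreover, the log-concave measures with the Wasserstein distance embed in a Hilbert space with distortion less than 8.5.

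## 1 Introduction

**Optimality versus path independence.** Let $(P_a)_{a\in\mathcal A}$ be the laws of an outcome in $\mathbb R^d$ under several interventions. A causal model realizes all these outcomes as functions of one exogenous noise. When its counterfactuals are given by maps, they therefore satisfy
$$T_{a''\leftarrow a}=T_{a''\leftarrow a'}\circ T_{a'\leftarrow a}.$$
This property is called path independence [11, 12].

De Lara and Ganassali [12] compare three matchings in this light. Cyclically monotone (CM) maps minimize the quadratic cost but are not path independent. Quantile-preserving (QP) and Knothe–Rosenblatt (KR) maps are path independent but not optimal. Their comparison suggests a quantitative question: *can one model be nearly optimal for all pairs of worlds at once?*

For unrestricted marginals and $d\ge2$, Li and Anantharam [21] showed that it cannot. For Gaussian marginals, QP maps lose only a factor 2. We settle the question for log-concave marginals, for which we know of no earlier finite bound, even when $d=2$.

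**Link with stochastic localization.** The model that works is none of the three above. It generates each marginal by Eldan's stochastic localization [15], which is a time change of the denoising diffusion used in generative modeling [25]. The same Brownian motion is used in every world. Couplings of this kind are a known way to bound Wasserstein distances from above [16, 1]. Our main theorem is the reverse inequality, with a universal constant.

**Paper outline.** Section 2 defines the price of path independence and shows that it is unbounded for QP and KR maps. Section 3 constructs the shared-noise coupling. Section 4 states the main theorem, its consequences and the three estimates behind it. Section 5 discusses scope and earlier work. Proofs are in the appendices.

### Basic notation

We write $\mathcal P_2(\mathbb R^d)$ for the probability measures with finite second moment, $W_2$ for the quadratic Wasserstein distance, and $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. We set $\gamma_\tau=\mathcal N(0,\tau\,\mathrm{Id})$. A measure with a density $p$ is identified with it, and $h(p)=-\int p\log p$.

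A probability measure is *log-concave* if it has a log-concave density on the affine hull of its support. Such a measure has a finite exponential moment, and its convolution with $\gamma_\tau$ is log-concave.

For $\mu$ with a density, $\mathrm{CM}(\mu,\nu)$ is the gradient of a convex function that pushes $\mu$ to $\nu$. The increasing triangular transport is $\mathrm{KR}(\mu,\nu)$. For a reference density $p_0$,
$$\mathrm{QP}(\mu,\nu;p_0)=\mathrm{CM}(p_0,\nu)\circ\mathrm{CM}(p_0,\mu)^{-1}.$$
Identities between maps hold almost everywhere.

## 2 The price of path independence

### 2.1 Generalities

The following quantity is the pairwise coupling ratio of [21] for the quadratic cost.

**Definition 1 (Price).** A *joint coupling* of $(P_a)_{a\in\mathcal A}\subset\mathcal P_2(\mathbb R^d)$ is a family of random vectors $X_a\sim P_a$ on one probability space. Its *price* is the smallest $K\in[1,\infty]$ such that
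$$\mathbb E|X_a-X_{a'}|^2\le K\,W_2^2(P_a,P_{a'})\qquad\text{for all }a,a'\in\mathcal A.$$

Path-independent maps define a joint coupling through $X_a=T_{a\leftarrow a_0}(X_{a_0})$, so they have a price too. Conversely, for finitely many densities, requiring deterministic counterfactuals costs essentially nothing.

**Lemma 2 (From joint couplings to maps).** *Let $(X_a)_{a\in\mathcal A}$ be a joint coupling of finitely many densities $P_a\in\mathcal P_2(\mathbb R^d)$, and let $\varepsilon>0$. There are almost everywhere invertible maps $g_a$, pushing the uniform law on $[0,1]^d$ to $P_a$, such that*
$$\|g_a-g_{a'}\|_2\le\|X_a-X_{a'}\|_2+2\varepsilon\qquad\text{for all }a,a'.$$

Some loss is unavoidable, and its size depends on the shape of the marginals.

**Example 3 (Rotating marginals).** Let $n\ge3$, $c=\cos(\pi/n)$ and $u_k=(\cos\frac{k\pi}n,\sin\frac{k\pi}n)$. Let $P_k$ be the law of $\xi u_k$, where $\xi$ is symmetric with variance one. Then $P_n=P_0$ and $W_2^2(P_k,P_{k+1})\le2-2c$.

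A joint coupling of $P_0,\dots,P_{n-1}$ has the form $X_k=\xi_ku_k$. With $\xi_n=-\xi_0$, its price is at least
$$\max_{0\le k<n}\frac{1-c\,\mathbb E[\xi_k\xi_{k+1}]}{1-c}.$$

* The angles in $L^2$ between consecutive $\xi_k$ sum to at least $\pi$. Hence $\mathbb E[\xi_k\xi_{k+1}]\le c$ for some $k$, and the price is at least $1+c$. This applies to Gaussian $\xi$.
* If $\xi=\pm1$, then $\mathbb P(\xi_k\ne\xi_{k+1})\ge1/n$ for some $k$. The price is then at least $1+\frac{2c}{n(1-c)}>n/5$.

By tightness, these bounds persist, up to an arbitrarily small error, after convolution with $\gamma_\tau$ for small $\tau$. Thus no bound below 2 holds for Gaussian densities, and no bound at all holds for mixtures of two Gaussians. Rotating two-point laws are a standard example; see [24].

### 2.2 The price of the classical transports

With a standard Gaussian reference, the QP coupling of centered Gaussians is $X_\Sigma=\Sigma^{1/2}G$ with $G\sim\gamma_1$. Its price is at most 2 by the Araki–Yamagami inequality [5], which is best possible by Example 3. This does not extend to log-concave marginals.

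**Proposition 4 (KR and QP have unbounded price).** *Let $d\ge2$. The ratio*
$$\frac{\int|T(x)-x|^2\,\mathrm d\mu(x)}{W_2^2(\mu,\nu)}$$
*is unbounded in each of the following cases:*

*(i) $T=\mathrm{KR}(\mu,\nu)$, and $\mu,\nu$ range over Gaussian densities;*

*(ii) $T=\mathrm{QP}(\mu,\nu;p_0)$ for any fixed lower semicontinuous density $p_0$, and $\mu,\nu$ range over log-concave densities.*

Item (ii) covers the Gaussian reference as well as the cube and spherical references of [12]. Its proof slightly bends a thin Gaussian. The bending is cheap, but a gradient field can reproduce it only by moving mass much further in the long direction.

## 3 Counterfactuals from a shared Brownian motion

### 3.1 Preliminaries

For $\rho\in\mathcal P_2(\mathbb R^d)$, $t>0$ and $\theta\in\mathbb R^d$, set
$$m_\rho(t,\theta)=\frac{\int x\,e^{\langle\theta,x\rangle-t|x|^2/2}\,\mathrm d\rho(x)}{\int e^{\langle\theta,x\rangle-t|x|^2/2}\,\mathrm d\rho(x)}.$$
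Let $X\sim\rho$, let $\beta$ be an independent standard Brownian motion, and put $\theta_t=tX+\beta_t$. By Bayes' formula, $m_\rho(t,\theta_t)=\mathbb E[X\mid\theta_r,\ r\le t]$.

The innovation theorem [22, Theorem 7.12] states that the process $B$ defined by
$$\theta_t=\int_0^tm_\rho(r,\theta_r)\,\mathrm dr+B_t\tag{1}$$
is a standard Brownian motion in the filtration of $\theta$. Moreover, $X=\lim_{t\to\infty}\theta_t/t$. This is the filtering description of stochastic localization [14].

### 3.2 The shared-noise coupling

Since the law of $B$ does not depend on $\rho$, it can serve as a common exogenous noise.

**Definition 5 (Shared-noise coupling).** Fix a standard Brownian motion $B$ and an independent uniform variable $U_0$. For each $\rho\in\mathcal P_2(\mathbb R^d)$, choose a measurable function $(X^\rho,\theta^\rho)$ of $(B,U_0)$ such that $(X^\rho,\theta^\rho,B)$ has the law of the triple $(X,\theta,B)$ above. We call $(X^\rho)_\rho$ the *shared-noise coupling*.

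Such functions exist by noise outsourcing [18, Theorem 6.10]. The variable $U_0$ only spares us from discussing uniqueness in (1) for heavy-tailed laws. It plays no role when $\rho$ is log-concave.

We use the notation
$$\rho_t=\rho*\gamma_{1/t},\qquad\beta^\rho_t=\theta_t^\rho-tX^\rho,\qquad Y_t^\rho=\theta_t^\rho/t,$$
$$M_t^\rho=m_\rho(t,\theta_t^\rho),\qquad S_t^\rho=\theta_t^\rho-tM_t^\rho.$$
Thus $Y_t^\rho$ is a noisy observation of $X^\rho$, and $M_t^\rho$ is its denoised version. The next lemma checks that their usual properties hold in one common filtration.

**Lemma 6 (Two worlds in one filtration).** *Let $\mu$ be log-concave, let $\nu\in\mathcal P_2(\mathbb R^d)$, and let $(\mathcal F_t)$ be the completed filtration of $\theta^\nu$. Then $\theta^\mu$ is adapted to the filtration of $B$, hence to $(\mathcal F_t)$. For $\rho\in\{\mu,\nu\}$ and $0<r<t$:*

*(i) $M_t^\rho=\mathbb E[X^\rho\mid\mathcal F_t]$. It converges in $L^2$ to $\mathbb EX^\rho$ as $t\to0$, and to $X^\rho$ as $t\to\infty$.*

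*(ii) $\beta_t^\rho-\beta_r^\rho$ is independent of $\mathcal F_r$, and $Y_r^\rho-Y_t^\rho\sim\gamma_{1/r-1/t}$ is independent of $Y_t^\rho$.*

*(iii) $S^\rho$ is a martingale, and $\mathbb E|S_t^\rho|^2=td-t^2\,\mathbb E|X^\rho-M_t^\rho|^2$.*

*(iv) $Y_t^\rho\sim\rho_t$ and $S_t^\rho=-\nabla\log\rho_t(Y_t^\rho)$.*

**Example 7 (Gaussian worlds).** For $\rho=\mathcal N(b,\Sigma)$, solving (1) gives
$$X^\rho=b+\int_0^\infty\Sigma(\mathrm{Id}+t\Sigma)^{-1}\,\mathrm dB_t.$$
Translates are matched by translation. Laws with different variances are matched randomly, even when $d=1$.

## 4 When shared noise meets optimal transport

### 4.1 Main results

Let $K_0=(16+8\sqrt3)(1+\log4)$, so that $K_0<71.3$.

**Theorem 8 (Dimension-free near-optimality).** *Let $d\ge1$, let $\mu$ be log-concave on $\mathbb R^d$, and let $\nu\in\mathcal P_2(\mathbb R^d)$ be arbitrary. If $b$ is the difference of their means, then*
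$$\mathbb E|X^\mu-X^\nu|^2-|b|^2\le K_0\big(W_2^2(\mu,\nu)-|b|^2\big).$$
*In particular,*
$$W_2^2(\mu,\nu)\le\mathbb E|X^\mu-X^\nu|^2\le K_0\,W_2^2(\mu,\nu).$$

In causal terms, $b$ is the average effect. The left side of the first inequality is the variance of the individual effect. The bracket on the right is the smallest such variance compatible with the two marginals.

**Corollary 9 (Nearly optimal path-independent maps).** *Let $(P_a)_{a\in\mathcal A}$ be finitely many log-concave densities on $\mathbb R^d$. There are transport maps $T_{a'\leftarrow a}=g_{a'}\circ g_a^{-1}$ from $P_a$ to $P_{a'}$ such that*
$$\int|T_{a'\leftarrow a}(x)-x|^2\,\mathrm dP_a(x)\le72\,W_2^2(P_a,P_{a'})\qquad\text{for all }a,a'.$$

These maps are reference-based in the sense of [12], so they satisfy identity, path independence and inversion.

**Corollary 10 (Hilbert embedding and robustness).** *The map $\mu\mapsto X^\mu$ embeds the log-concave measures on $\mathbb R^d$, with the distance $W_2$, into $L^2$ with distortion less than 8.5. More generally, let $\nu,\nu'\in\mathcal P_2(\mathbb R^d)$, and suppose that $\nu$ is within $W_2$-distance $\varepsilon$ of a log-concave measure. Then*
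$$\|X^\nu-X^{\nu'}\|_2\le8.5\,\big(W_2(\nu,\nu')+2\varepsilon\big).$$

Table 1 summarizes the comparison.

| Construction | Path independent | Worst cost ratio on log-concave densities, $d\ge2$ |
|---|---|---|
| CM | no | $1$ |
| QP | yes | $\infty$ |
| KR | yes | $\infty$ |
| Shared noise | yes, as a joint coupling | between $2$ and $72$ |

*Table 1: Four constructions and their costs. The QP reference is as in Proposition 4.*

### 4.2 Three estimates

Fix $\mu,\nu$ as in Theorem 8, and define
$$\Delta_t=M_t^\mu-M_t^\nu,\qquad\delta_t=Y_t^\mu-Y_t^\nu.$$
The martingale $\Delta$ runs from $\Delta_0=b$ to $\Delta_\infty=X^\mu-X^\nu$. The noise cancels when the two copies of (1) are subtracted, so
$$\delta_t=\frac1t\int_0^t\Delta_r\,\mathrm dr.\tag{2}$$
We compare $\delta_t$ with the optimal displacement at the same noise level:
$$D_t=\mathrm{CM}(\nu_t,\mu_t)(Y_t^\nu)-Y_t^\nu,\qquad w(t)=\mathbb E|D_t|^2=W_2^2(\mu_t,\nu_t).$$
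Convolution contracts $W_2$. Hence $w$ is non-decreasing, and $|b|^2\le w\le W_2^2(\mu,\nu)$.

The first estimate is the only one that uses the convexity of $-\log\mu_t$.

**Lemma 11 (Growth of the gap).** *For almost every $t>0$,*
$$\frac t4\,\frac{\mathrm d}{\mathrm dt}\mathbb E|\delta_t|^2\le\int_0^1\mathbb E\langle D_t,\Delta_t-\Delta_{\lambda t}\rangle\,\mathrm d\lambda.$$

Applying Cauchy–Schwarz here would charge the whole cost $w(t)$ at every scale, and the sum over scales could diverge. We need to charge only increments of $w$. To do so, we split a displacement into a part that is small in $L^2$ and a part that correlates weakly with every Gaussian vector.

Given a $\sigma$-field $\mathcal G$, call $N\in L^2$ *$\tau$-dominated* if, almost surely, its conditional law given $\mathcal G$ lies below $\gamma_\tau$ in the convex order.

**Lemma 12 (Gaussian splitting).** *Let $D\in L^2$, and let $G\sim\gamma_\tau$ be independent of $\mathcal G\vee\sigma(D)$. There is a $\mathcal G\vee\sigma(D+G)$-measurable vector $\widehat G\sim\gamma_\tau$, independent of $\mathcal G$, with the following property. If*
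$$R=D+G-\widehat G\qquad\text{and}\qquad\kappa=\mathbb E|D|^2-\mathbb E|R|^2,$$
*then $\mathbb E|D-R|^2\le\kappa$, and $\mathbb E\langle R,N\rangle\le\kappa/2$ for every $\tau$-dominated $N$.*

In our application, $R$ is the displacement of a coupling at a coarser noise level, so $\kappa$ is at most an increment of $w$. This gives the third estimate.

**Lemma 13 (Increments of the optimal cost).** *For $0<r<t$,*
$$\mathbb E\langle D_t,\Delta_t-\Delta_r\rangle\le\sqrt{w(t)-w(r/4)}\;\|\Delta_t-\Delta_r\|_2+2\big(w(t)-w(r/4)\big).$$

The theorem follows because the increments of $w$ and of $\mathbb E|\Delta_t|^2$ both telescope across scales.

### 4.3 Take home message

An analyst may prefer optimal transport counterfactuals because they attribute as little individual change as the marginals allow [6]. With three or more worlds, that choice can be incompatible with every causal model. For log-concave marginals, one model achieves the same goal up to a universal factor. Each outcome is computed from its own marginal and the noise alone, so adding a new intervention changes none of the earlier counterfactuals.

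## 5 Further discussions

### 5.1 On the scope of the results

The shared-noise model treats the outcome vector as one variable. It need not respect a prescribed causal graph among the coordinates. Its counterfactuals are stochastic, and the deterministic maps of Corollary 9 are only measurable and depend on the finite family. A low price is a reason to choose a model, and does not show that the model is the true one.

### 5.2 Related works

The closest formulation of our problem is that of Li and Anantharam [21]. For the cost $|x-y|^q$ and unrestricted marginals, they prove that a finite price exists exactly when $d=1$ or $q<1$. For the cost $\mathbf 1_{x\ne y}$, a factor 2 is attainable [20, 4]. Theorem 8 is a quadratic counterpart under a shape constraint. Some constraint is also needed for Corollary 10, since $\mathcal P_2(\mathbb R^3)$ has no bi-Lipschitz embedding in a Hilbert space [3].

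Bounding the cost of QP maps is the stability problem for $\nu\mapsto\mathrm{CM}(p_0,\nu)$. For general targets, the bounds are Hölder [13]. A recent preprint obtains the sharp exponent $1/3$ for a uniform reference on a convex body and targets in a fixed compact set [26]. Lipschitz bounds hold under two-sided bounds on the Hessian of a transport potential, with constants depending on them [23]. Proposition 4 shows that log-concavity of the targets cannot replace that assumption.

The coupling of Section 3 is not new. Eldan, Mikulincer and Zhai [16] use Brownian martingale embeddings to bound transport distances from above. Alberts, Xu and Ye [1] study the distances induced by joint stochastic localization. They obtain topological equivalence with $W_2$ for measures supported in a common compact set. Our contribution is the linear, dimension-free comparison.

Two ideas in the proof also have precedents. The use of the dissipation of $W_2$ along a diffusion is in the spirit of Bolley, Gentil and Guillin [7]. Lemma 12 rests on Caffarelli's contraction theorem [8], and on the link between contractions and the convex order found by Gozlan and Juillet [17].

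### 5.3 Open questions

The best price for log-concave marginals lies between 2 and $K_0$, and we have not tried to optimize $K_0$. We do not know whether one deterministic rule has bounded price on all log-concave densities at once. The heat-flow maps of Kim and Milman [19] are a natural candidate. We also leave open the costs $|x-y|^q$ with $q\ge1$, $q\ne2$.

## 6 Conclusion

Path independence can cost a factor of order $n$ for $n$ bimodal marginals. For log-concave marginals it costs at most 72, whatever their number and dimension. Neither QP nor KR maps achieve a finite bound on that class, whereas sharing the noise of a denoising diffusion does.

## A Proofs of Section 2

*Proof of Lemma 2.* Partition $\mathbb R^d$ into cubes of diameter $\varepsilon$. For a tuple of cubes $c=(c_a)_{a\in\mathcal A}$, let $\pi(c)=\mathbb P(X_a\in c_a\text{ for all }a)$. There are countably many tuples.

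Since $P_a$ is atomless, we can partition $\mathbb R^d$ into Borel sets $E_{a,c}\subset c_a$ with $P_a(E_{a,c})=\pi(c)$. Partition also $[0,1]^d$ into Borel sets $I_c$ of volume $\pi(c)$. Atomless standard measure spaces of equal mass are isomorphic. So we can let $g_a$ map each $I_c$ onto $(E_{a,c},P_a)$ by a measure-preserving bijection, up to null sets.

Given the tuple $c$ containing $(X_a)_a$, draw $U$ uniformly from $I_c$. Then $U$ is uniform on $[0,1]^d$, and $|g_a(U)-X_a|\le\varepsilon$ for every $a$. The triangle inequality concludes. ∎

*Proof of Proposition 4.* *Item (i).* Let $G\sim\gamma_1$. Let $\mu$ and $\nu$ be the laws of
$$(\varepsilon G_1,G_2,\dots,G_d)\qquad\text{and}\qquad(\varepsilon(G_1+G_2),G_2,\dots,G_d).$$
Then $W_2(\mu,\nu)\le\varepsilon$. The KR map sends the first vector to
$$\big(\sqrt2\,\varepsilon G_1,\ (G_1+G_2)/\sqrt2,\ G_3,\dots,G_d\big).$$
Its second coordinate alone costs $2-\sqrt2$.

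*Item (ii).* Write $T_\rho=\mathrm{CM}(p_0,\rho)$. The cost of $\mathrm{QP}(\mu,\nu;p_0)$ is $\|T_\nu-T_\mu\|^2_{L^2(p_0)}$. Suppose it is at most $C^2W_2^2(\mu,\nu)$ for all log-concave densities.

*Step 1: a bent Gaussian.* Let $\mu_\varepsilon=\mathcal N(0,\mathrm{diag}(1,\varepsilon^2,\dots,\varepsilon^2))$. Fix $k\ge1$ and $\zeta\in C_c^\infty(\mathbb R^d)$ with $0\le\zeta\le1$ and $\zeta(0)=1$. Let $\nu_\varepsilon$ be the image of $\mu_\varepsilon$ under
$$x\mapsto x+\eta\,\zeta(x)\cos(kx_1)\,e_2.$$
For $\eta=\eta(\varepsilon,k)\in(0,\varepsilon)$ small enough, the log-density of $\nu_\varepsilon$ is a compactly supported, $C^2$-small perturbation of that of $\mu_\varepsilon$. Hence $\nu_\varepsilon$ is log-concave.

Since $W_2(\mu_\varepsilon,\nu_\varepsilon)\le\eta$, the field $\xi=(T_{\nu_\varepsilon}-T_{\mu_\varepsilon})/\eta$ satisfies $\|\xi\|_{L^2(p_0)}\le C$. It is the gradient of a locally Lipschitz function on the open set $O=\{p_0>0\}$.

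*Step 2: $\xi$ correlates with a fast oscillation.* Integrate $x_2\cos(kx_1)$ against $(\nu_\varepsilon-\mu_\varepsilon)/\eta$, once directly and once through the maps $T$. This gives
$$\int\zeta\cos^2(kx_1)\,\mathrm d\mu_\varepsilon=\int\xi_2\cos(kT_{\nu_\varepsilon,1})\,\mathrm dp_0+\int T_{\mu_\varepsilon,2}\,\frac{\cos(kT_{\nu_\varepsilon,1})-\cos(kT_{\mu_\varepsilon,1})}{\eta}\,\mathrm dp_0.$$
The last term is at most $Ck\varepsilon$ in absolute value.

As $\varepsilon\to0$, the law $\nu_\varepsilon$ converges weakly to $\mu_0$. Weak limits of cyclically monotone plans are cyclically monotone, and such a plan from $p_0$ to $\mu_0$ is unique. So $T_{\nu_\varepsilon}$ converges in $p_0$-probability to $u\mapsto(Q(u_1),0,\dots,0)$. Here $Q$ is the monotone map from the first marginal of $p_0$ to $\mathcal N(0,1)$. Therefore
$$\lim_{\varepsilon\to0}\int\xi_2\cos(kQ(u_1))\,\mathrm dp_0=c_k:=\int\zeta\cos^2(kx_1)\,\mathrm d\mu_0.\tag{3}$$
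As $k\to\infty$, we have $c_k\to c_\infty:=\frac12\int\zeta\,\mathrm d\mu_0>0$.

*Step 3: a bounded gradient cannot do so.* By lower semicontinuity, $\mathrm du/p_0$ is a Radon measure on $O$, and $p_0\in L^2(\mathrm du/p_0)$. Choose $\chi\in C_c^\infty(O)$ with
$$\int_O\frac{(\chi-p_0)^2}{p_0}\,\mathrm du\le\Big(\frac{c_\infty}{2C}\Big)^2.$$
Replacing $\mathrm dp_0$ by $\chi\,\mathrm du$ changes the integral on the left of (3) by at most $c_\infty/2$.

Let $J$ be the projection of $\operatorname{supp}\chi$ on the first axis, and set
$$\Theta_k(z)=\int_{J\cap(-\infty,z]}\cos(kQ(s))\,\mathrm ds.$$
The first marginal density of $p_0$ is positive on $J$. So $Q$ sends Lebesgue measure on $J$ to an absolutely continuous measure. By the Riemann–Lebesgue lemma, $\Theta_k\to0$ pointwise and boundedly.

Since $\xi$ is a gradient, $\int(\xi_2\,\partial_1F-\xi_1\,\partial_2F)\,\mathrm du=0$ for $F=\chi\,\Theta_k(u_1)$. Hence
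$$\Big|\int\xi_2\cos(kQ(u_1))\,\chi\,\mathrm du\Big|=\Big|\int\Theta_k(u_1)\,(\xi_1\partial_2\chi-\xi_2\partial_1\chi)\,\mathrm du\Big|\le C\Big(\int_O\frac{\Theta_k(u_1)^2|\nabla\chi|^2}{p_0}\,\mathrm du\Big)^{1/2}.$$
The right side does not depend on $\varepsilon$ and tends to 0 as $k\to\infty$. Then (3) gives $c_\infty\le c_\infty/2$, a contradiction. ∎

## B Proofs of Section 3

*Proof of Lemma 6.* The derivative of $m_\mu(t,\theta)$ in $\theta$ is the covariance of the tilted measure. It is locally bounded for $t>0$. It is also bounded near $(t,\theta)=(0,0)$, because $\mu$ has an exponential moment.

By Gronwall's lemma, equation (1) for $\mu$ has at most one continuous solution on $[0,t]$ for each path $B|_{[0,t]}$. The Borel map $\theta^\mu|_{[0,t]}\mapsto B|_{[0,t]}$ is thus injective. So $\theta^\mu$ and $B$ generate the same completed filtration.

In particular, $(X^\mu,\theta^\mu)$ is a function of $B$. The increments of $B$ after time $t$ are independent of $\mathcal F_t$, by the innovation theorem for $\nu$. It follows that the conditional law of $(X^\mu,\theta^\mu)$ given $\mathcal F_t$ is its conditional law given $\theta^\mu|_{[0,t]}$. It therefore suffices to check (i)–(iv) in the filtration of $\theta^\rho$ itself. We drop the superscript.

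*Item (i).* The identity is Bayes' formula. The limit at infinity holds because $X=\lim\theta_t/t$. The law of $\theta|_{[0,1]}$ is a mixture of Cameron–Martin shifts of Wiener measure, so it is absolutely continuous with respect to that measure. Its germ $\sigma$-field at 0 is trivial by Blumenthal's law. Backward martingale convergence gives the limit at 0.

*Item (ii).* The increment $\beta_t-\beta_r$ is independent of $(X,\beta|_{[0,r]})$. The Gaussian vector $Y_r-Y_t=\beta_r/r-\beta_t/t$ has covariance $(1/r-1/t)\,\mathrm{Id}$ and is uncorrelated with $\beta_t$. It is thus independent of $(X,\beta_t)$.

*Item (iii).* We have $S_t=\mathbb E[\beta_t\mid\mathcal F_t]$, which is a martingale by (ii). Since $\beta_t-S_t=t(M_t-X)$, the formula follows from Pythagoras' theorem.

*Item (iv).* Differentiating the Gaussian convolution gives $-\nabla\log\rho_t(y)=t\,(y-m_\rho(t,ty))$. ∎

## C Proofs of Section 4

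We use three classical results.

**(F1) The I-MMSE formula** [10]. For $\rho\in\mathcal P_2(\mathbb R^d)$ and $t>0$,
$$h(\rho_t)-h(\gamma_{1/t})=\frac12\int_0^t\mathbb E|X^\rho-M_r^\rho|^2\,\mathrm dr.$$

**(F2) Displacement convexity of entropy** [2, Sections 10.1.1 and 10.4]. Let $p,q\in\mathcal P_2(\mathbb R^d)$ have finite entropy. Suppose that $q$ is smooth and positive, with $\nabla\log q\in L^2(q)$. Then
$$h(p)-h(q)\le\int\big\langle\mathrm{CM}(q,p)(y)-y,\,-\nabla\log q(y)\big\rangle\,\mathrm dq(y).$$

**(F3) Caffarelli's contraction theorem** [8], in the form proved in [9]. Let $e^{-V}\in\mathcal P_2(\mathbb R^d)$, with $V$ smooth and $\nabla^2V\preceq\tau^{-1}\mathrm{Id}$. Then $\mathrm{CM}(e^{-V},\gamma_\tau)$ is 1-Lipschitz.

*Proof of Lemma 11.* By (2), the curve $t\mapsto\delta_t$ is bounded in $L^2$ and locally Lipschitz on $(0,\infty)$. For almost every $t$,
$$t\,\delta_t'=\Delta_t-\delta_t=\frac{S_t^\nu-S_t^\mu}t.\tag{4}$$

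We first express the difference of entropies through the coupling. Integrate (4) from $\varepsilon$ to $t$, and use that $S^\mu+S^\nu$ is a martingale:
$$\mathbb E\langle\delta_t,S_t^\mu+S_t^\nu\rangle=\mathbb E\langle\delta_\varepsilon,S_\varepsilon^\mu+S_\varepsilon^\nu\rangle+\int_\varepsilon^t\frac{\mathbb E|S_r^\nu|^2-\mathbb E|S_r^\mu|^2}{r^2}\,\mathrm dr.$$
The first term on the right tends to 0 with $\varepsilon$, since $\mathbb E|S^\rho_\varepsilon|^2\le\varepsilon d$. By Lemma 6(iii), the integrand equals $\mathbb E|X^\mu-M_r^\mu|^2-\mathbb E|X^\nu-M_r^\nu|^2$. Applying (F1), and then (F2) with Lemma 6(iv), we obtain
$$\frac12\,\mathbb E\langle\delta_t,S_t^\mu+S_t^\nu\rangle=h(\mu_t)-h(\nu_t)\le\mathbb E\langle D_t,S_t^\nu\rangle.\tag{5}$$

Next, $V=-\log\mu_t$ is convex and $\mu_t$-integrable, and $\nabla V(Y_t^\mu)=S_t^\mu$. Hence
$$V(Y_t^\nu+D_t)\ge V(Y_t^\mu)+\langle D_t-\delta_t,S_t^\mu\rangle.$$
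Both $Y_t^\nu+D_t$ and $Y_t^\mu$ have law $\mu_t$. Taking expectations gives
$$-\mathbb E\langle\delta_t,S_t^\mu\rangle\le-\mathbb E\langle D_t,S_t^\mu\rangle.\tag{6}$$

Add (5) and (6), divide by $t$, and use (4):
$$\frac12\,\mathbb E\langle\delta_t,\Delta_t-\delta_t\rangle\le\mathbb E\langle D_t,\Delta_t-\delta_t\rangle.$$
By (4), the left side is $\frac t4\frac{\mathrm d}{\mathrm dt}\mathbb E|\delta_t|^2$. By (2), $\Delta_t-\delta_t=\int_0^1(\Delta_t-\Delta_{\lambda t})\,\mathrm d\lambda$. ∎

*Proof of Lemma 12.* Conditionally on $\mathcal G$, the vector $D+G$ has a smooth density $e^{-V}$ with finite second moment. It satisfies
$$\nabla^2V(y)=\tau^{-1}\mathrm{Id}-\tau^{-2}\operatorname{Cov}(D\mid\mathcal G,\,D+G=y)\preceq\tau^{-1}\mathrm{Id}.$$
By (F3), the map $\nabla\psi=\mathrm{CM}(e^{-V},\gamma_\tau)$ is 1-Lipschitz. It depends measurably on the conditional law, by measurable selection of optimal plans [27, Corollary 5.22]. Set $\widehat G=\nabla\psi(D+G)$. Its conditional law is $\gamma_\tau$, so it is independent of $\mathcal G$.

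We continue to argue conditionally on $\mathcal G$. Since $\psi$ is convex with 1-Lipschitz gradient, the function $f=\psi^*-\frac12|\cdot|^2$ is convex. From $D+G\in\partial\psi^*(\widehat G)$ we get
$$R\in\partial f(\widehat G).$$
In particular, $f$ is finite $\gamma_\tau$-almost everywhere, hence everywhere. It is $\gamma_\tau$-integrable, because it has an affine minorant and $f(\widehat G)\le f(0)+\langle R,\widehat G\rangle$.

Let $N$ be $\tau$-dominated. We have $\langle R,N-\widehat G\rangle\le f(N)-f(\widehat G)$, and the right side has nonpositive conditional expectation. Averaging over $\mathcal G$,
$$\mathbb E\langle R,N\rangle\le\mathbb E\langle R,\widehat G\rangle.\tag{7}$$

Taking second moments in $D+G=R+\widehat G$ gives $\kappa=2\,\mathbb E\langle R,\widehat G\rangle$. With (7), this proves the second claim. For the first, note that $D-R=\widehat G-G$, so
$$\kappa=\mathbb E|D-R|^2+2\,\mathbb E\langle R,\widehat G-G\rangle.$$
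The last term is nonnegative, by (7) with $N=G$. ∎

*Proof of Lemma 13.* Enlarge the probability space by a vector $G\sim\gamma_{2/r}$ independent of everything else. Apply Lemma 12 with $\mathcal G=\mathcal F_{r/2}$, $\tau=2/r$ and $D=D_t$.

*Step 1: $\kappa$ is at most an increment of $w$.* Consider the vectors
$$Z=Y_{r/2}^\nu+\widehat G,\qquad Z'=(Y_t^\nu+D_t)+(Y_{r/2}^\nu-Y_t^\nu)+G.$$
Since $\widehat G$ is independent of $\mathcal F_{r/2}$, we have $Z\sim\nu*\gamma_{4/r}=\nu_{r/4}$.

The first summand of $Z'$ is a function of $Y_t^\nu$ with law $\mu*\gamma_{1/t}$. By Lemma 6(ii), the three summands are independent. The last two have laws $\gamma_{2/r-1/t}$ and $\gamma_{2/r}$. Thus $Z'\sim\mu_{r/4}$.

As $Z'-Z=R$, we obtain $\mathbb E|R|^2\ge w(r/4)$, that is,
$$\kappa\le w(t)-w(r/4).\tag{8}$$

*Step 2: $\Delta_\infty-\Delta_r$ is a sum of four dominated vectors.* For $\rho\in\{\mu,\nu\}$, set
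$$N^\rho=\frac2r\big(\beta_r^\rho-\beta_{r/2}^\rho\big).$$
By Lemma 6(ii), $N^\rho\sim\gamma_{2/r}$ is independent of $\mathcal G$. Hence $\pm N^\rho$ are $\tau$-dominated. So are $\pm\mathbb E[N^\rho\mid\mathcal F_r]$, by the conditional Jensen inequality and $\mathcal G\subset\mathcal F_r$.

The vector $X^\rho+N^\rho=\frac2r(\theta_r^\rho-\theta_{r/2}^\rho)$ is $\mathcal F_r$-measurable. Therefore
$$X^\rho-M_r^\rho=\mathbb E[N^\rho\mid\mathcal F_r]-N^\rho.$$
Subtracting these identities for $\mu$ and $\nu$, Lemma 12 gives
$$\mathbb E\langle R,\Delta_\infty-\Delta_r\rangle\le2\kappa.$$

*Step 3: conclusion.* The vector $R$ is $\mathcal F_t\vee\sigma(G)$-measurable, so $\mathbb E\langle R,\Delta_\infty-\Delta_t\rangle=0$. Consequently,
$$\mathbb E\langle D_t,\Delta_t-\Delta_r\rangle=\mathbb E\langle D_t-R,\Delta_t-\Delta_r\rangle+\mathbb E\langle R,\Delta_\infty-\Delta_r\rangle\le\sqrt\kappa\,\|\Delta_t-\Delta_r\|_2+2\kappa.$$
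We conclude with (8). ∎

*Proof of Theorem 8.* Define the finite quantities
$$\mathcal E=\mathbb E|X^\mu-X^\nu|^2-|b|^2,\qquad\mathcal W=W_2^2(\mu,\nu)-|b|^2,\qquad L=1+\log4.$$
For a bounded non-decreasing function $F$ on $(0,\infty)$ and $0<c<1$, Tonelli's theorem gives
$$\int_0^\infty\big(F(t)-F(ct)\big)\frac{\mathrm dt}t=\big(F(\infty)-F(0+)\big)\log\frac1c.$$
Apply this to $F=w$ with $c=\lambda/4$, and to $F(t)=\mathbb E|\Delta_t|^2$ with $c=\lambda$. Integrating over $\lambda$ and using the orthogonality of martingale increments, we get
$$\int_0^\infty\!\!\int_0^1\big(w(t)-w(\lambda t/4)\big)\,\mathrm d\lambda\,\frac{\mathrm dt}t\le L\mathcal W,$$
$$\int_0^\infty\!\!\int_0^1\|\Delta_t-\Delta_{\lambda t}\|_2^2\,\mathrm d\lambda\,\frac{\mathrm dt}t=\mathcal E.$$

By (2) and Lemma 6(i), $\delta_t$ converges in $L^2$ to $b$ as $t\to0$, and to $X^\mu-X^\nu$ as $t\to\infty$. Insert Lemma 13 into Lemma 11 and integrate against $\mathrm dt/t$. The Cauchy–Schwarz inequality yields
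$$\frac{\mathcal E}4\le\sqrt{L\mathcal W\,\mathcal E}+2L\mathcal W.$$
Solving this quadratic inequality gives $\sqrt{\mathcal E}\le(2+2\sqrt3)\sqrt{L\mathcal W}$, that is, $\mathcal E\le K_0\mathcal W$.

The last assertion of the theorem follows because $K_0\ge1$ and $(X^\mu,X^\nu)$ is a coupling of $\mu$ and $\nu$. ∎

*Proof of Corollary 9.* Use the same map $g_a$ for repeated marginals, so that we may assume the $P_a$ distinct. Their finitely many pairwise distances are then bounded away from zero. Apply Lemma 2 to $X_a=X^{P_a}$. Since $K_0<72$, Theorem 8 gives
$$\|g_a-g_{a'}\|_2^2\le72\,W_2^2(P_a,P_{a'})$$
for $\varepsilon$ small enough. The left side is the cost of $g_{a'}\circ g_a^{-1}$. ∎

*Proof of Corollary 10.* The first claim is Theorem 8, since $\sqrt{K_0}<8.5$. For the second, let $\mu$ be log-concave with $W_2(\mu,\nu)\le\varepsilon$. Then
$$\|X^\nu-X^{\nu'}\|_2\le\sqrt{K_0}\,\big(W_2(\mu,\nu)+W_2(\mu,\nu')\big)\le\sqrt{K_0}\,\big(W_2(\nu,\nu')+2\varepsilon\big).\qquad∎$$
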